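# THE NUMBER OF STATES NEEDED BY STOCHASTIC AUTOMATA IN A NONSTATIONARY MULTI-TEACHER ENVIRONMENT WITH A SMALL GAP

Claude

*Autonomous unpublished manuscript*

## PREFACE

Baba (1983) showed that an automaton with $r$ actions can be ε-optimal in every nonstationary multi-teacher environment in which one action stays better than the others by a gap $\delta$. His scheme uses infinitely many probability vectors. This paper determines how far that memory can be reduced when the gap is small. The automata are randomized and time-invariant, the environment may react to their state, and the teachers may be dependent. As $r\delta\to0$ and $\log(1/\varepsilon)/\log r\to\infty$, the least number of states giving limiting error at most $\varepsilon$ is asymptotic to

$$\frac{r(r-1)}{4\delta}\log\frac1\varepsilon .$$

In the same limit, this is $r-1$ times the number needed in stationary environments.

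## INTRODUCTION

The learning automata of Tsetlin (1961) had finitely many states, arranged in one branch for each action. Variable-structure automata replaced these states by a probability vector, and Thathachar and Oommen (1979) returned to finite memory by discretizing the vector. Baba (1983) considered a nonstationary multi-teacher environment (NMT), whose penalties may depend on time and on the past of the learning process. He proved that his MGAE scheme is ε-optimal there, provided that one action always leads by a fixed gap. It is natural to ask how much memory this conclusion requires.

The theory of optimal finite memory began with Hellman and Cover (1970), for two hypotheses, and Cover and Hellman (1970), for two actions. Yakowitz (1974) and Shubert (1974) studied several hypotheses with independent, identically distributed observations. Berg, Ordentlich, and Shayevitz (2024) survey the subject. The closest work known to us is that of Managoli and Prabhakaran (2026). They found the exact error exponent of finite-state tests between two hypotheses when an adversary sees the states of the machine. A result for two alternatives does not tell us whether the states that make one comparison can also make others.

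In this paper we show that, when $r\delta$ is small, such sharing saves almost nothing: every pair of actions costs as much as a separate two-action problem. We first construct a scheme whose probability vector stays on the edges of the simplex. We then prove our main result, a lower bound for all finite automata, valid for every $r\ge2$, $\delta\le1/8$, and $\varepsilon<1/2$. The two bounds have the same leading term as $r\delta\to0$ and $\log(1/\varepsilon)/\log r\to\infty$.

As an application, we find that in this limit nonstationarity multiplies the number of states by $r-1$. With unrestricted memory, by contrast, the same gap condition permits regret of the same order as in a stationary environment with all gaps equal to $\delta$ (Zimmert and Seldin 2021).

## BASIC MODEL OF A FINITE AUTOMATON UNDER THE NONSTATIONARY MULTI-TEACHER ENVIRONMENT

A finite stochastic automaton is a quadruple $\{U,u_0,p,T\}$. Here $U$ is a finite set of states, $u_0$ is the initial state, and $p(u)=(p_1(u),\dots,p_r(u))$ is a probability vector on $r\ge2$ actions. At time $t$ the automaton is in state $u_t$ and performs action $i$ with probability $p_i(u_t)$. The $n$ teachers return penalties $S=(S_1,\dots,S_n)\in[0,1]^n$. The next state is drawn from $T(\cdot\mid u_t,i,S)$. Neither $p$ nor $T$ depends on time.

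Before the action is drawn, the environment selects a law of $S$ for each action. It may use the whole past, including $u_t$. Let $c_i(t)$ be the mean of

$$s=(S_1+\dots+S_n)/n$$

under the law selected for action $i$.

**DEFINITION 1.** *Let $0<\delta<1$. An environment belongs to NMT$(\delta)$ if there is an action $\alpha$ such that*

$$c_\alpha(t)+\delta\le c_j(t)\tag{1}$$

*for all $j\ne\alpha$, all $t$, and all histories. It is stationary if the selected laws depend neither on time nor on the history.*

**DEFINITION 2.** *An automaton has error at most $\varepsilon$ in such an environment if*

$$\liminf_{t\to\infty}E\{p_\alpha(u_t)\}\ge1-\varepsilon.\tag{2}$$

*We denote by $M=M(r,\delta,\varepsilon)$ the least number of states of an automaton satisfying (2) throughout NMT$(\delta)$. The number $M_0$ is defined in the same way for the stationary members of NMT$(\delta)$.*

Throughout, $0<\varepsilon<1/2$, logarithms are natural, $\mathbf 1_i$ is the $i$th unit vector, and

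$$\gamma=\frac{1+\delta}{1-\delta},\qquad \ell=\log\frac{1-\varepsilon}{\varepsilon},\qquad \ell_r=\ell+\log(r-1).$$

Note that $\log\gamma\ge2\delta$.

**Remarks.**

(a) Condition (1) is condition (5) of Baba (1983), with a non-strict inequality and with $\delta$ in place of his $\delta/n$. As in that paper, the teachers need not be independent. Our bounds hold for every $n\ge1$.

(b) By a state we mean the entire memory of the automaton. For a variable-structure automaton this is its probability vector $P(t)$, on which Baba's environment may depend. Our lower bound therefore bounds the number of values that $P(t)$ must take under any time-invariant reinforcement scheme.

## REINFORCEMENT SCHEME WITH FINITELY MANY PROBABILITY VECTORS

The following scheme joins every two actions by a random walk. The rare departures from the ends of the walks are the device of Hellman and Cover (1970).

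**EDGE SCHEME:**

Fix an integer $N\ge1$ and $0<\vartheta<1$. Call $1/(N+1)$ a unit. The states are the probability vectors which have at most two nonzero components, each a whole number of units. There are $r+\binom r2N$ of them. The initial state is any vertex $\mathbf 1_i$.

(i) At the vertex $\mathbf 1_i$, with probability $\vartheta$, transfer one unit to a uniformly chosen action $j\ne i$. Otherwise stay.

(ii) Suppose that $p_i,p_j>0$, action $i$ is performed, and the average penalty is $s$. With probability $p_j(1-s)$, transfer one unit from $j$ to $i$. With probability $p_js$, transfer one unit from $i$ to $j$. Otherwise stay.

**THEOREM 1.** *Let $N=\lfloor\ell_r/\log\gamma\rfloor+1$. For sufficiently small $\vartheta$, the edge scheme has error at most $\varepsilon$ throughout NMT$(\delta)$. Consequently,*

$$M\le\frac{r(r-1)}{4\delta}\,\ell_r+\frac{r(r+1)}2.\tag{3}$$

**Proof.** Inside the edge joining $i$ and $j$, the conditional probability of a step toward $i$ is

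$$p_ip_j\,[1-c_i(t)+c_j(t)].\tag{4}$$

Choose an end of each edge, taking $\alpha$ whenever possible. Since $c_j(t)\ge\delta$ for $j\ne\alpha$, a step toward the chosen end has probability at least $\delta/(N+1)^2$. After any history, a vertex is therefore reached within $N$ steps with probability at least $\pi=[\delta/(N+1)^2]^N$. Summing over the time of the last departure from a vertex gives

$$\Pr\{u_t\text{ is not a vertex}\}\le\vartheta\sum_{k\ge0}(1-\pi)^{\lfloor k/N\rfloor}=\vartheta B,\qquad B=N/\pi.\tag{5}$$

We use an exponential function of the kind appearing in Lemma 2 of Baba (1983). Let

$$h(p)=\frac{\gamma^{(N+1)(1-p_\alpha)}-1}{\gamma^{N+1}-1},\qquad q=\frac{\gamma-1}{\gamma^{N+1}-1},\qquad \Gamma=\frac{\gamma^N}{r-1}.$$

Inside an edge containing $\alpha$, a step away from $\alpha$ changes $h$ by $\gamma$ times as much as a step toward $\alpha$. By (1) and (4), it is at most $1/\gamma$ times as likely. Thus the expected increment of $h$ there is nonpositive. On the other edges $h$ is constant. The expected increment is $\vartheta q$ at $\mathbf 1_\alpha$ and $-\vartheta q\Gamma$ at every other vertex.

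Put $H_t=E\{h(u_t)\}$. The probability of being at $\mathbf 1_\alpha$ is at most $1-H_t$. By (5), the probability of being at another vertex is at least $H_t-\vartheta B$. Hence

$$H_{t+1}\le H_t+\vartheta q\,[1-H_t-\Gamma(H_t-\vartheta B)].$$

If $\vartheta q(1+\Gamma)<1$, it follows that $\limsup H_t\le(1+\Gamma)^{-1}+\vartheta B$. Since $h=1-p_\alpha$ at the vertices, (5) gives

$$\limsup_{t\to\infty}E\{1-p_\alpha(u_t)\}\le\frac1{1+\Gamma}+2\vartheta B.$$

Our choice of $N$ makes $(1+\Gamma)^{-1}<\varepsilon$. The constant $B$ depends neither on $\vartheta$ nor on the environment, so the theorem follows. ∎

## LOWER BOUND FOR ALL FINITE AUTOMATA

**THEOREM 2.** *For all $r\ge2$, $0<\delta\le1/8$, and $0<\varepsilon<1/2$,*

$$M\ge1+\left[\frac{1-6\delta}{1+\sqrt{6(r-1)\delta}}\right]^2\frac{r(r-1)}{4\delta}\,\ell.\tag{6}$$

Together with (3), this shows that $M$ lies between two absolute positive multiples of $r^2\delta^{-1}\log(1/\varepsilon)$ whenever $\delta\le1/(4r)$ and $\varepsilon\le1/(2r)$.

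The proof rests on three lemmas. The first associates with each pair of actions two environments which the automaton must distinguish. They differ only on a certain set of transitions, and these sets are disjoint for different pairs. The second assigns weights to the transitions, with total less than twice the number of states. The third bounds the power to distinguish two environments in terms of these weights.

Fix an automaton with error at most $\varepsilon$ throughout NMT$(\delta)$. We use only environments in which all teachers give the same response $s\in\{0,1\}$, and we write $T(v\mid u,k,s)$ accordingly. Discard the states which cannot be reached from $u_0$ with such responses. Let $m$ be the number that remain.

A *profile* is a map $x:U\to[-1,1]^r$. It specifies the environment in which action $k$ is penalized at state $u$ with probability $[1-x_k(u)]/2$. This environment satisfies (1) with $\alpha=i$ if $x$ takes its values in the polytope

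$$C_i=\{y\in[-1,1]^r:\ y_i\ge y_k+2\delta\ \text{ for all }k\ne i\}.$$

When $x(u)=y$, the transition probabilities from $u$ are

$$Q_y(u,v)=\sum_kp_k(u)\left[\frac{1+y_k}2\,T(v\mid u,k,0)+\frac{1-y_k}2\,T(v\mid u,k,1)\right].$$

For the analysis, we restart the chain at $u_0$ with probability $\kappa\in(0,1)$ at each step. Represent the restarted chain by a directed multigraph on $U$. For each $(u,k,s,v)$ there is an arc $e$ from $u$ to $v$, with *label* $k$ and weight

$$q_e=\tfrac12(1-\kappa)\,p_k(u)\,T(v\mid u,k,s),$$

provided that this weight is positive. There is also an unlabelled arc of weight $q_e=\kappa$ from each state to $u_0$. The graph is strongly connected. Under the profile $x$, an arc has probability $q_e\xi_e(x)$, where

$$\xi_e(x)=1+(-1)^sx_k(u)$$

for labelled arcs, and $\xi_e(x)=1$ for unlabelled arcs.

A *tree rooted at $z$* is a set of arcs with no directed cycle, containing one outgoing arc from each state other than $z$ and none from $z$. The Markov chain tree theorem states that, in a finite irreducible chain, the stationary probability of $z$ is proportional to the sum, over trees rooted at $z$, of the products of their arc probabilities. (See Leighton and Rivest (1986), who used it for a lower bound in finite-memory estimation.) Define

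$$Z_i(x)=\sum_{z\in U}p_i(z)\sum_{\tau\text{ rooted at }z}\ \prod_{e\in\tau}q_e\xi_e(x).\tag{7}$$

The stationary law of the restarted chain is the discounted occupation law of the original chain. Therefore, for profiles with values in $(-1,1)^r$,

$$\frac{Z_i(x)}{\sum_kZ_k(x)}=\kappa\sum_{t\ge0}(1-\kappa)^tE_x\{p_i(u_t)\},\tag{8}$$

where $E_x$ refers to the original automaton started at $u_0$.

**LEMMA 1.** *Let $\varepsilon<\varepsilon'<1/2$. For sufficiently small $\kappa$, there are sets $U_{ij}\subseteq U$ $(i\ne j)$ with the following properties.*

*(i) For each $i$, the sets $U_{ij}$ $(j\ne i)$ are pairwise disjoint.*

*(ii) The profile*

$$x^{ij}(u)=\begin{cases}6\delta\mathbf 1_i+4\delta\mathbf 1_j,&u\in U_{ij},\\ 4\delta\mathbf 1_i+4\delta\mathbf 1_j,&u\notin U_{ij}\end{cases}\tag{9}$$

*satisfies $Z_i(x^{ij})\ge(1-\varepsilon')\sum_kZ_k(x^{ij})$.*

**Proof.** Fix $i$. Consider an adversary who selects an extreme point of $C_i$ at each step so as to minimize the discounted probability of action $i$. This is a finite discounted Markov decision problem. Its value is attained by a choice depending only on the state, and satisfies

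$$V_i(u)=\min_y\Big\{\kappa p_i(u)+(1-\kappa)\sum_vQ_y(u,v)V_i(v)\Big\},\tag{10}$$

with $y$ ranging over the extreme points of $C_i$ (Puterman 1994, Chapter 6).

There are finitely many profiles with values among these extreme points, and each satisfies (2) with $\alpha=i$. For each of them, the right side of (8) has lower limit at least $1-\varepsilon$ as $\kappa\to0$. Thus, for small $\kappa$, we have $V_i(u_0)\ge1-\varepsilon'$ for every $i$.

Let

$$g_{i,u}(y)=\kappa p_i(u)+(1-\kappa)\sum_vQ_y(u,v)V_i(v)-V_i(u).$$

This function is affine in $y$, so (10) makes it nonnegative on all of $C_i$. Define

$$U_{ij}=\{u:\ g_{i,u}(4\delta\mathbf 1_i+4\delta\mathbf 1_j)<0\}.$$

If $u\in U_{ij}\cap U_{ik}$ with $j\ne k$, then $g_{i,u}$ is negative at the midpoint

$$4\delta\mathbf 1_i+2\delta\mathbf 1_j+2\delta\mathbf 1_k.$$

But this point belongs to $C_i$. This proves (i).

The point $6\delta\mathbf 1_i+4\delta\mathbf 1_j$ also belongs to $C_i$. Hence $g_{i,u}(x^{ij}(u))\ge0$ at every state, whether or not it lies in $U_{ij}$. Iterating this inequality gives

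$$V_i(u_0)\le\kappa\sum_{t\ge0}(1-\kappa)^tE_{x^{ij}}\{p_i(u_t)\},$$

and (ii) follows from (8). ∎

**Remark.**

(c) The profile $x^{ij}$ generally violates (1), since $i$ and $j$ tie outside $U_{ij}$. The lemma says that the automaton must prefer $i$ there nevertheless. This is the only step which uses the freedom of the environment to react to the state.

Let $\nu_z$ be the law on trees rooted at $z$ which gives $\tau$ a probability proportional to $\prod_{e\in\tau}q_e$. The next lemma is a directed counterpart of the familiar product bound for random spanning trees of an electrical network (Lyons and Peres 2016, Chapter 4). Inequality (12) in its proof is a form of the known comparison between a chain and its symmetrization (see Gaudillière and Landim 2014).

**LEMMA 2.** *There are numbers $w_e\ge0$ with $\sum_ew_e=2(m-1)$ such that, for every root $z$ and every set $F$ of arcs,*

$$\nu_z\{F\subseteq\tau\}\le\prod_{e\in F}w_e.\tag{11}$$

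**Proof.** Let $\mu$ be the stationary law of the restarted chain under the zero profile. Give each arc $e$ leaving $u$ the weight $f_e=\mu(u)q_e$. The resulting graph $G$ is *balanced*: at each vertex, the incoming and outgoing weights are equal. Replacing $q_e$ by $f_e$ multiplies the weight of every tree rooted at $z$ by $\prod_{u\ne z}\mu(u)$, so it does not change $\nu_z$.

Consider any strongly connected balanced graph $H$ with weights $f_e$. Its Laplacian is

$$(Lh)(u)=\sum_{e:u\to v}f_e\,[h(u)-h(v)].$$

Let $L_z$ be $L$ with row and column $z$ deleted. By the directed matrix-tree theorem (Tutte 1948), the total weight of the trees rooted at $z$ is $\det L_z$. The row sums and column sums of $L$ vanish, so all its cofactors are equal. Denote their common positive value by $K(H)$. Balance also gives

$$h^{\mathsf T}Lh=\tfrac12\sum_{e:u\to v}f_e\,[h(u)-h(v)]^2.$$

Thus

$$R_H(a,b)=\sup_{h\text{ nonconstant}}\frac{[h(a)-h(b)]^2}{h^{\mathsf T}Lh}$$

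is the effective resistance between $a$ and $b$ when each arc is replaced by an undirected edge of conductance $f_e/2$.

Let $H/ab$ be obtained by identifying distinct vertices $a$ and $b$. It is again strongly connected and balanced. Rooting it at the merged vertex shows that $K(H/ab)$ is the determinant of $L$ with rows and columns $a,b$ deleted. Put $h=L_b^{-1}\mathbf 1_a$, extended by $h(b)=0$. Cramer's rule gives $h(a)=K(H/ab)/K(H)>0$. Moreover,

$$h(a)=h^{\mathsf T}Lh\ge h(a)^2/R_H(a,b).$$

Therefore

$$K(H/ab)/K(H)\le R_H(a,b).\tag{12}$$

Identifying vertices cannot increase any effective resistance, since it restricts the functions in the supremum.

Now set $w_e=f_eR_G(u,v)$ for an arc $e:u\to v$, with $w_e=0$ for a loop. Foster's theorem (Foster 1949) states that, in a connected network with $m$ vertices, the sum over edges of conductance times effective resistance is $m-1$. Hence $\sum_ew_e=2(m-1)$.

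If $F$ is contained in no tree rooted at $z$, then (11) is trivial. Otherwise $F$ is a forest. Contracting $F$ maps the trees containing it injectively to trees of $G/F$ rooted at the image of $z$. Consequently,

$$\nu_z\{F\subseteq\tau\}\le\frac{K(G/F)}{K(G)}\prod_{e\in F}f_e.$$

Contract the arcs of $F$ one at a time and apply (12) at each step. The resistances which occur are at most the corresponding resistances in $G$, and (11) follows. ∎

For a set $D$ of arcs, write $w(D)=\sum_{e\in D}w_e$. Let $W_i$ be the sum of $w_e$ over the arcs with label $i$. Then

$$\sum_{i<j}(W_i+W_j)\le2(m-1)(r-1).\tag{13}$$

By (2), every action has positive probability at some state. Thus $Z_i(x)>0$ for all profiles with values in $(-1,1)^r$.

**LEMMA 3.** *Let $i\ne j$ and $0<\sigma<1$. Let $x,x'$ be profiles with values in $[0,\sigma]^r$ which vanish outside coordinates $i,j$ and satisfy $|x_k(u)-x'_k(u)|\le2\delta$ for all $k,u$. Let $D$ be the set of arcs for which $\xi_e(x)\ne\xi_e(x')$. Then, for every $\eta\ge2\delta/(1-\sigma)$,*

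$$\log\frac{Z_i(x)\,Z_j(x')}{Z_i(x')\,Z_j(x)}\le\frac{2\delta\,[\,2\sigma(W_i+W_j)+\eta\,w(D)\,]}{(1-\sigma)^2\log(1+\eta)}.\tag{14}$$

**Proof.** Draw a root and a tree $\tau$ with probability proportional to their term in $Z_i(0)$. Then

$$Z_i(x)/Z_i(0)=E\prod_{e\in\tau}\xi_e(x),$$

and likewise for $x'$. The law of $\tau$ is a mixture of the laws $\nu_z$, so it satisfies (11). For numbers $d_e\ge0$, expanding the product gives

$$E\prod_{e\in\tau}(1+d_e)\le\prod_e(1+w_ed_e)\le\exp\Big(\sum_ew_ed_e\Big).\tag{15}$$

Put

$$a_e=\log\xi_e(x'),\qquad b_e=\log\frac{\xi_e(x)}{\xi_e(x')},\qquad \psi(\theta)=\log E\exp\sum_{e\in\tau}(a_e+\theta b_e).$$

Both $a_e$ and $b_e$ vanish unless $e$ has label $i$ or $j$. Furthermore,

$$\exp|a_e|\le\frac1{1-\sigma},\qquad |b_e|\le\beta:=\log\Big(1+\frac{2\delta}{1-\sigma}\Big)\le\frac{2\delta}{1-\sigma}.$$

Choose $\theta=\log(1+\eta)/\beta\ge1$. With superscripts $+$ and $-$ denoting positive and negative parts, (15) gives

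$$\psi(\theta)\le\sum_ew_e\,[\exp(a_e^++\theta b_e^+)-1].$$

Jensen's inequality and (11) give $\psi(0)\ge-\sum_ew_ea_e^-$. Since $\exp(y)+a\le\exp(y+a)$ for $y,a\ge0$, we obtain

$$\psi(\theta)-\psi(0)\le\sum_ew_e\,[\exp(|a_e|+\theta b_e^+)-1]\le\frac{\sigma(W_i+W_j)+\eta\,w(\{b_e>0\})}{1-\sigma}.$$

The function $\psi$ is convex, so $\psi(1)-\psi(0)\le[\psi(\theta)-\psi(0)]/\theta$. Hence

$$\log\frac{Z_i(x)}{Z_i(x')}\le\frac{2\delta\,[\,\sigma(W_i+W_j)+\eta\,w(\{b_e>0\})\,]}{(1-\sigma)^2\log(1+\eta)}.$$

Exchange $i$ with $j$ and $x$ with $x'$. This bounds $\log[Z_j(x')/Z_j(x)]$ by the same expression with $\{b_e<0\}$ in place of $\{b_e>0\}$. These two sets partition $D$, so adding the bounds proves (14). ∎

We can now combine the lemmas.

**Proof of Theorem 2.** Take $\varepsilon'$ and $\kappa$ as in Lemma 1, and put $\ell'=\log[(1-\varepsilon')/\varepsilon']$. For $i<j$, apply Lemma 3 with $x=x^{ij}$, $x'=x^{ji}$, and $\sigma=6\delta$. By Lemma 1(ii), the left side of (14) is at least $2\ell'$.

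By (9), the set $D=D_{ij}$ consists of the arcs with label $i$ leaving states of $U_{ij}$ and the arcs with label $j$ leaving states of $U_{ji}$. By Lemma 1(i), no arc belongs to two of the sets $D_{ij}$. Therefore

$$\sum_{i<j}w(D_{ij})\le2(m-1).$$

Sum (14) over all pairs, use (13), and let $\varepsilon'$ decrease to $\varepsilon$. For every $\eta\ge2\delta/(1-6\delta)$, we get

$$r(r-1)\,\ell\le\frac{4\delta(m-1)}{(1-6\delta)^2}\cdot\frac{12(r-1)\delta+\eta}{\log(1+\eta)}.\tag{16}$$

Choose $\eta=\sqrt{24(r-1)\delta}$. This is allowed because $2\delta/(1-6\delta)\le8\delta\le\sqrt{24\delta}$ when $\delta\le1/8$. From $\log(1+\eta)\ge2\eta/(2+\eta)$ we have

$$\frac{\eta^2/2+\eta}{\log(1+\eta)}\le\Big(1+\frac\eta2\Big)^2.\tag{17}$$

Substituting (17) in (16) proves (6). ∎

## APPLICATION TO THE COST OF NONSTATIONARITY

To measure the effect of nonstationarity, we need the corresponding estimates for $M_0$. The upper estimate uses a Tsetlin automaton with the end states of Hellman and Cover. The lower estimate is a by-product of Lemma 3.

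**THEOREM 3.** *For $r\ge2$, $0<\delta\le1/8$, and $0<\varepsilon<1/2$,*

$$\left[\frac{1-2\delta}{1+\sqrt{2\delta}}\right]^2\frac{r\,\ell}{4\delta}\le M_0\le\frac{r\,\ell_r}{4\delta}+2r.\tag{18}$$

*Consequently, as $r\delta\to0$ and $\log(1/\varepsilon)/\log r\to\infty$,*

$$M\sim\frac{r(r-1)}{4\delta}\log\frac1\varepsilon,\qquad \frac M{M_0}\sim r-1.\tag{19}$$

*In particular, (19) holds for fixed $r$ when $\delta$ and $\varepsilon$ tend to zero at arbitrary relative rates.*

**Proof.** For the lower estimate, take an automaton with error at most $\varepsilon$ in the stationary environments, and form its restarted chain as before. Lemmas 2 and 3 remain valid. The constant profiles $x^i=2\delta\mathbf 1_i$ are stationary and satisfy (1). By (8), for $\varepsilon<\varepsilon'<1/2$ and small $\kappa$,

$$Z_i(x^i)\ge(1-\varepsilon')\sum_kZ_k(x^i)\qquad(i=1,\dots,r).$$

Apply Lemma 3 to $x^i,x^j$, with $\sigma=2\delta$, $\eta=\sqrt{8\delta}$, and $w(D)\le W_i+W_j$. Summing over pairs, using (13) and (17), and letting $\varepsilon'$ decrease to $\varepsilon$ gives

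$$r(r-1)\,\ell\le\frac{4\delta(m-1)(r-1)}{(1-2\delta)^2}\,\big(1+\sqrt{2\delta}\big)^2,$$

as required.

For the upper estimate, put $N=\lfloor\ell_r/(2\log\gamma)\rfloor+2$. Use the states $(i,k)$, where $1\le i\le r$ and $1\le k\le N$. In state $(i,k)$, perform action $i$. Treat the average response $s$ as a penalty with probability $s$, and otherwise as a reward. A reward increases $k$ by one unless $k=N$. A penalty decreases $k$ by one, with two exceptions. At $k=N$, the decrease occurs only with probability $\vartheta$. At $k=1$, the next state is $(j,1)$, with $j$ uniform among all $r$ actions.

The state $(\alpha,N)$ is reachable from every state and has a loop. Hence the law of the chain converges to its unique stationary law. If $c_\alpha=0$, this state is absorbing and the error is zero. Otherwise, put $\rho_i=(1-c_i)/c_i$. By detailed balance, the stationary weights are proportional to

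$$\rho_i^{k-1}/c_i\quad(k<N),\qquad \rho_i^{N-1}/(\vartheta c_i)\quad(k=N).$$

Condition (1) implies $\rho_\alpha\ge\delta$ and $\rho_j\le\gamma^{-2}\rho_\alpha$ for $j\ne\alpha$. The second inequality holds because the integral of $1/[c(1-c)]$ over an interval of length $\delta$ is least when the interval is centered at $1/2$. The stationary odds against action $\alpha$ are therefore at most

$$(r-1)\gamma^{-2(N-1)}+rN\vartheta\delta^{-N}.$$

For small $\vartheta$ this is less than $\varepsilon/(1-\varepsilon)$. Thus $M_0\le rN$, which proves (18). Finally, (19) follows from (3), (6), and (18). ∎

**Remark.**

(d) For every fixed $\delta\le1/8$, the cost of nonstationarity is still unbounded in $r$. Taking $\eta=12(r-1)\delta$ in (16) and using (18) gives

$$\liminf_{\varepsilon\to0}\frac M{M_0}\ge\frac{(1-6\delta)^2}{24\delta}\log[1+12(r-1)\delta].$$

## CONCLUSION

For a known gap, any prescribed accuracy in the nonstationary multi-teacher environment can be obtained with finitely many probability vectors, all lying on the edges of the simplex. As $r\delta\to0$ and $\log(1/\varepsilon)/\log r\to\infty$, no time-invariant automaton improves on the number of states of this scheme, even in the leading constant. An environment which can react to the state then costs a factor $r-1$ over a stationary one.

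Our bounds leave open whether the growth in $r$ remains quadratic when $r\delta$ is large, and whether the term $\log(r-1)$ in $\ell_r$ is necessary in (3) for fixed $\varepsilon$. They concern limiting accuracy only and make no claim about learning time.
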